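# A Decomposition Method with Polynomially Many Iterations for Distributionally-Robust Two-stage Stochastic Mixed-integer Cone Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a decomposition algorithm for distributionally-robust two-stage mixed-integer cone programs whose first stage has integer variables and $d$ continuous variables. It extends the finite convergence theorem of Luo and Mehrotra, which requires a binary first stage, and makes it quantitative. Fix $d$, the number of continuous second-stage variables, and a product of linear, second-order, semidefinite, exponential and power cones. For every convex ambiguity set, the algorithm finds an exact optimal solution. Its number of iterations per first-stage integer assignment is polynomial in the number $S$ of scenarios and the number $K$ of integer assignments of one scenario. A version that solves the scenarios separately and inexactly reaches accuracy $\epsilon$ with $\mathrm{poly}(S,K)\log(1/\epsilon)$ subproblem solves per first-stage assignment. The earlier bounds we know for cutting-plane decomposition grow like $K^S$ or like a power of $1/\epsilon$. We also treat problems without complete recourse, and show that the worst-case number of cuts needed to prove optimality is $S^{\Theta(d)}$.

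## 1 Introduction

The problem studied in this paper is

$$
F^*=\min_{y\in\mathcal Y}F(y),\qquad F(y)=c^\top y+\max_{p\in\mathcal P}\sum_{\omega\in\Omega}p_\omega Q(y,\omega). \tag{DR-TSS-MICP}
$$

Here $\mathcal Y=Y\cap(\mathbb Z^n\times\mathbb R^d)$ is nonempty, and $Y$ is compact and convex. The set $\Omega$ has $S$ scenarios. The ambiguity set $\mathcal P$ is any nonempty convex set of distributions on $\Omega$, which we may take to be closed. The recourse function is

$$
Q(y,\omega)=\min\{q^{\omega\top}x:\ W^\omega x+T^\omega y-r^\omega\in\mathcal K,\ x\in B^\omega\cap(\mathbb Z^{l_1}\times\mathbb R^{l_2})\}, \tag{1}
$$

where $\mathcal K$ is a closed convex cone and $B^\omega$ is a compact box. The second-order-cone and general conic models of Luo and Mehrotra [1] are special cases with $d=0$ and $y$ binary.

Fixing the integer part of $y$ at $u$ gives a convex *slice* $Y_u$ of $\mathcal Y$. Let $\mathcal U$ index the nonempty slices. Let $Z^\omega$ be the set of integer parts allowed by $B^\omega$, and let $K=\max_\omega|Z^\omega|$. For $z\in Z^\omega$, let $f_{\omega z}(y)$ be the value of (1) with the integer part fixed at $z$. This function is convex.

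A *pattern* is an element $\sigma$ of $\prod_\omega Z^\omega$. With $\rho(v)=\max_{p\in\mathcal P}p^\top v$, the objective is a minimum of up to $K^S$ convex functions:

$$
F=\min_\sigma F_\sigma,\qquad F_\sigma(y)=c^\top y+\rho\big((f_{\omega\sigma_\omega}(y))_\omega\big). \tag{2}
$$

### 1.1 Literature Review

Finite decomposition methods for a binary first stage go back to Laporte and Louveaux [2]. Sen and Sherali [3] derived cuts from second-stage branch-and-bound trees, and Bansal, Huang and Mehrotra [4] added distributional robustness. Luo and Mehrotra [1] proved finite convergence for conic recourse, assuming strict feasibility for every second-stage integer assignment and eventually exact subproblem solutions. A cutting-plane counterpart appears in [5]. These proofs rely on the finiteness of the first-stage feasible set.

Continuous first-stage variables have been handled by spatial branching [6, 7], scaled cuts [8] and nonlinear cuts [9–12]. Under an exact penalty assumption, Zhang and Sun [10] proved an iteration bound of order $\epsilon^{-d}$ in state dimension $d$. Leclère [13] recently obtained order $\epsilon^{-(d+1)}$ with random sampling. Both results cover a wider, multistage class of problems, for which a power of $1/\epsilon$ is also a lower bound [10]. Outer approximation [14–16] is exact, but its bound is the number of integer assignments, here $|\mathcal U|K^S$.

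Another approach works with explicit formulas. Liu and Jiang [17] minimize sums of truncated convex functions in low dimension by enumerating the regions on which a pattern is optimal. This requires intersecting the region boundaries, a difficulty discussed in [18]. For semialgebraic data of fixed size the enumeration can be done by quantifier elimination, and it then needs fewer convex programs than our bound. Del Pia [19] gives a polynomial-time algorithm for a class of two-stage mixed-integer quadratic programs.

Our starting point is [1]. As there, the algorithm obtains only primal and dual solutions from its subproblems, and it never computes the regions. We prove the following.

1. Under the strict feasibility assumption of [1], exact finite convergence holds for a mixed-integer first stage. For the usual cones and fixed dimensions, the iteration count is $|\mathcal U|\,\mathrm{poly}(S,K)$ (Theorem 2.1 and Corollary 2.1).
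2. For $\epsilon>0$, neither strict feasibility nor exact subproblem solutions are needed. The number of scenario solves is $|\mathcal U|\,\mathrm{poly}(S,K)\log(2+V/\epsilon)$, where $V$ is the range of the costs.
3. The recourse assumption can be removed at the price of a feasibility tolerance. For fixed $n$, the factor $|\mathcal U|$ can be replaced by its logarithm.
4. Order $S^d$ cuts can be necessary, and order $S^{2d+1}$ cuts always suffice. For arbitrary convex cones no polynomial bound holds.

To our knowledge, item 2 is the first bound for a cutting-plane decomposition of this problem that is both polynomial in $S$ and logarithmic in $1/\epsilon$, even when $\mathcal P$ is a single distribution.

Section 2 develops the algorithm and Section 3 generalizes it. Section 4 contains the examples and the bounds on the number of cuts, and Section 5 concludes. Classical results used in the proofs are stated in the appendix as (A1)–(A5).

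## 2 An Algorithm for Programs with a Mixed-integer First Stage

### 2.1 Structure of the algorithm

Fix a tolerance $\epsilon\ge0$, and put $\delta=\epsilon/8$ and $\beta=\epsilon/(4S)$.

**Assumption 1.** For all $y\in\mathcal Y$, $\omega\in\Omega$ and $z\in Z^\omega$:

(a) problem (1) has a feasible solution $x$ with integer part $z$;

(b) this $x$ can be chosen with $W^\omega x+T^\omega y-r^\omega\in\operatorname{int}\mathcal K$.

Throughout Section 2 we assume (a). We assume (b), the condition of [1], only when $\epsilon=0$. It makes each $f_{\omega z}$ finite on a neighborhood of $\mathcal Y$.

Let $q_{\min}\le q^{\omega\top}x\le q_{\max}$ for all $\omega$ and $x\in B^\omega$, and set
$$V=q_{\max}-q_{\min}+\max_{y,y'\in Y}c^\top(y-y').$$

A *cut* for $(\omega,z)$ is an affine minorant of $f_{\omega z}$. The *model* $m_{\omega z}$ is the maximum of the cuts found so far, starting with the constant $q_{\min}$. The master problem is

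$$
L=\min_{y\in\mathcal Y,\ \sigma}\hat F_\sigma(y),\qquad \hat F_\sigma(y)=c^\top y+\rho\big((m_{\omega\sigma_\omega}(y))_\omega\big). \tag{3}
$$

It keeps the second-stage disjunctions, as in [20, 21], whereas [1, 3] convexify them.

Let $U$ be the least value of $c^\top y+\rho((q^{\omega\top}x^\omega)_\omega)$ among the feasible solutions found so far. Models only increase, $U$ only decreases, and $L\le F^*\le U$. On $\mathcal Y$ we have

$$
m_{\omega z}\le f_{\omega z}\le q_{\max},\qquad c^\top y+q_{\max}-U\le V. \tag{4}
$$

For each slice, the algorithm keeps a list of patterns together with certificates that they cannot improve much on $U$. An iteration has four steps.

1. Solve the master problem.
2. For each listed certificate, choose one scenario whose model lies below that certificate at the master solution.
3. Search for a point at which all these shortfalls also hold for the true functions $f_{\omega z}$. This is a convex problem.
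4. If there is such a point, no listed pattern is optimal there, and a new pattern is added. Otherwise, cuts are added so that these shortfalls never again occur together.

In the last case, Helly's theorem shows that some $d+1$ of the shortfalls have already become incompatible. This is the source of the polynomial bound.

### 2.2 Scenario-node based cuts

Let $B_v\subseteq B^\omega$ be the box of a branch-and-bound leaf $v$, obtained by branching on integer variables. A multiplier $\gamma_v$ in the dual cone $\mathcal K^*$ gives the node cut of [1, 3]:

$$
\ell_v(y)=\gamma_v^\top(r^\omega-T^\omega y)+\min_{x\in B_v}(q^\omega-W^{\omega\top}\gamma_v)^\top x. \tag{5}
$$

By weak duality, $\ell_v$ is a cut for every $z$ allowed by $B_v$.

To *evaluate* a point $y$ is to find, for each scenario, a feasible $x^\omega$, a tree and multipliers such that $\ell_v(y)\ge q^{\omega\top}x^\omega-\delta$ at every leaf. The cuts are added to the models and $U$ is updated. The integer parts of the $x^\omega$ form the *returned pattern*.

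Call a pattern $\tau$ *$\delta$-optimal at $y$* if $f_{\omega\tau_\omega}(y)\le Q(y,\omega)+\delta$ for all $\omega$. Let $O_\delta(y)$ be the set of these patterns.

**Proposition 2.1.** Every $y\in\mathcal Y$ can be evaluated. The returned pattern lies in $O_\delta(y)$, and from then on

$$
m_{\omega z}(y)\ge Q(y,\omega)-\delta\quad\forall\omega,z,\qquad\quad \hat F_\sigma(y)\ge U-\delta\quad\forall\sigma. \tag{6}
$$

*Proof.* Since $B_v$ is compact, (A1) shows that the supremum of $\ell_v(y)$ over $\gamma_v\in\mathcal K^*$ is the value of the node relaxation, which is $+\infty$ at an infeasible node. For $\delta>0$, any tree with gap less than $\delta$ therefore has suitable multipliers. For $\delta=0$, one may branch until each leaf allows a single $z$. The supremum is then attained, by Assumption 1(b) and Slater's theorem.

After the evaluation, the returned pattern $\tau$ satisfies
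$$Q(y,\omega)\le f_{\omega\tau_\omega}(y)\le q^{\omega\top}x^\omega\le\min_zm_{\omega z}(y)+\delta\le Q(y,\omega)+\delta.$$
This gives $\tau\in O_\delta(y)$ and the first part of (6). It also gives the second part, because $\rho$ is monotone and $\rho(v-\delta\mathbf 1)=\rho(v)-\delta$. ∎

### 2.3 Pattern based certificates

A *certificate* for a pattern $\tau$ on $Y_u$ consists of a distribution $p\in\mathcal P$ and cuts $a_\omega$ for $(\omega,\tau_\omega)$ such that

$$
c^\top y+\sum_\omega p_\omega a_\omega(y)\ge U-\epsilon/2\qquad\forall y\in Y_u. \tag{7}
$$

It remains a certificate when $U$ decreases. We construct certificates with two standard tools: the linearization argument of outer approximation [14, 15], and the center-of-gravity method [22, 23].

**Lemma 2.1.** Let $X$ and $P\subseteq\mathbb R_+^k$ be nonempty compact convex sets, and let $b$ be affine. Let $g_1,\dots,g_k$ be convex functions that are finite on a neighborhood of $X$. Then there are $p\in P$ and affine minorants $\ell_j\le g_j$ with
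$$\min_X\Big(b+\sum_jp_j\ell_j\Big)=\min_X\Big(b+\max_{p'\in P}\sum_jp'_jg_j\Big).$$

*Proof.* Let $\mathcal A_j$ be the closed convex hull of the affine minorants that touch $g_j$ at a point of $X$. The subgradients of $g_j$ on $X$ are bounded [24, Theorem 24.7], so $\mathcal A_j$ is compact. Its pointwise maximum equals $g_j$ on $X$. The set
$$\{(p,(p_j\ell_j)_j):p\in P,\ \ell_j\in\mathcal A_j\}$$
is compact and convex. Apply (A1) to this set and $X$. ∎

**Lemma 2.2.** Let $X$ be a compact convex set of dimension at most $d$, and let $A,\beta>0$. Let $g_1\le\dots\le g_N\le A$ be continuous convex functions on $X$, each with minimum less than $-\beta$. Let $y^i$ be the centroid of $G_i=\{y\in X:g_i(y)<0\}$. If $g_{i+1}(y^i)\ge0$ for all $i<N$, then
$$N\le1+3d\ln(1+A/\beta).$$

*Proof.* If $X$ is a point, then $N\le1$. Otherwise, measure volume in the affine hull of $X$. The convex set $G_{i+1}\subseteq G_i$ omits $y^i$, so it lies in a closed halfspace whose boundary contains $y^i$. By (A3),
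$$\operatorname{vol}G_N\le(1-1/e)^{N-1}\operatorname{vol}X.$$
Choose $y$ with $g_N(y)<-\beta$, and put $\theta=\beta/(A+\beta)$. Convexity gives $(1-\theta)y+\theta X\subseteq G_N$. Hence $\theta^d\le(1-1/e)^{N-1}\le e^{-(N-1)/3}$. ∎

The procedure **Certify**$(u,\tau)$ is as follows.

- *Case $\epsilon>0$.* While $\min_{Y_u}\hat F_\tau<U-\epsilon/2$, evaluate the centroid of $\{y\in Y_u:\hat F_\tau(y)<U-\delta\}$. Then apply Lemma 2.1 to the functions $m_{\omega\tau_\omega}$.
- *Case $\epsilon=0$.* Minimize $F_\tau$ over $Y_u$ and update $U$. Apply Lemma 2.1 to the functions $f_{\omega\tau_\omega}$, and add the resulting cuts to the models.

In both cases the lemma is used with $X=Y_u$, $P=\mathcal P$ and $b(y)=c^\top y$, and it yields (7). Applying it amounts to computing a dual solution of one continuous convex program.

### 2.4 Cuts that combine several certificates

Let $(\tau^i,p^i,a^i)$, $i=1,2,\dots$, be the certificates listed for the slice $Y_u$. For a *triple* $j=(i,\omega,z)$, define

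$$
\psi_j=p^i_\omega\,(m_{\omega z}-a^i_\omega+2\delta),\qquad D_j=\{y\in Y_u:\psi_j(y)<-\beta\}. \tag{8}
$$

Each $D_j$ is convex and can only shrink as the algorithm proceeds.

**Proposition 2.2.**

(a) We have $\psi_j\le V+\epsilon$ on $Y_u$.

(b) If $\bar y\in Y_u$ and $\hat F_\sigma(\bar y)<U-\epsilon$, then for every $i$ there is an $\omega$ with $\bar y\in D_{(i,\omega,\sigma_\omega)}$.

(c) If $y$ has been evaluated and $\tau^i\in O_\delta(y)$, then $\psi_{(i,\omega,z)}(y)\ge0$ for all $\omega,z$.

*Proof.* (a) Every cut is at most $q_{\max}$ on $Y_u$. By (4) and (7),
$$p^i_\omega(m_{\omega z}-a^i_\omega)\le\sum_{\omega'}p^i_{\omega'}(q_{\max}-a^i_{\omega'})\le q_{\max}+c^\top y-U+\epsilon/2\le V+\epsilon/2.$$
The remaining term of $\psi_j$ is at most $2\delta=\epsilon/4$.

(b) Since $p^i\in\mathcal P$, inequality (7) gives
$$\sum_\omega\psi_{(i,\omega,\sigma_\omega)}(\bar y)\le\hat F_\sigma(\bar y)-(U-\epsilon/2)+2\delta<-\epsilon/4=-S\beta.$$
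So one of the $S$ terms is less than $-\beta$.

(c) By (6),
$$m_{\omega z}(y)\ge Q(y,\omega)-\delta\ge f_{\omega\tau^i_\omega}(y)-2\delta\ge a^i_\omega(y)-2\delta.\qquad ∎$$

Given $(\bar y,\sigma)$ as in (b), let $J$ contain, for each listed $i$, one triple $j=(i,\omega,\sigma_\omega)$ with $\bar y\in D_j$. These triples have $p^i_\omega>0$. Put $H=\max_{j\in J}\psi_j$, with $H=-\infty$ if the list is empty.

The procedure **Resolve**$(u,J,\bar y)$ ends with one of two outcomes.

- **New:** a point $y\in Y_u$ has just been evaluated, and $H(y)<0$.
- **Closed:** $J\ne\emptyset$ and $\bigcap_{j\in J}D_j=\emptyset$.

*Case $\epsilon>0$.* Start with $y=\bar y$ and repeat these steps.

1. Evaluate $y$. If $H(y)<0$, report New.
2. Otherwise, if $\min_{Y_u}H\ge-\beta$, report Closed.
3. Otherwise, replace $y$ by the centroid of $\{y'\in Y_u:H(y')<0\}$.

*Case $\epsilon=0$.* If $J$ is empty, evaluate $\bar y$ and report New. Otherwise, minimize $\max_{j\in J}g_j$ over $Y_u$, where $g_{(i,\omega,z)}=f_{\omega z}-a^i_\omega$.

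If the minimum is negative, evaluate a minimizer $y$. Since $m_{\omega z}\le f_{\omega z}$, we have $H(y)<0$, and the outcome is New.

If the minimum is nonnegative, apply Lemma 2.1 with $b=0$ and $P$ the unit simplex. It gives affine $\ell_j\le g_j$ with $\max_j\ell_j\ge0$ on $Y_u$. Add the cuts $\ell_j+a^i_\omega$. Then $H\ge0$ on $Y_u$, and the outcome is Closed.

### 2.5 The algorithm and its iteration bound

> **Algorithm 1.** A decomposition algorithm for (DR-TSS-MICP).
>
> Start with $U=\infty$, all models equal to $q_{\min}$, and all lists empty. Repeat:
>
> 1. Solve (3), obtaining $L$ and $(\bar y,\sigma)$ with $\bar y\in Y_u$. If $L\ge U-\epsilon$, return the solution that attains $U$.
> 2. Form $J$ from the list of $Y_u$, using Proposition 2.2(b).
> 3. Run Resolve$(u,J,\bar y)$.
> 4. If the outcome is New, let $\tau$ be the pattern returned by the last evaluation. Run Certify$(u,\tau)$ and append the certificate to the list of $Y_u$.

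An *iteration* is a pass that does not stop in Step 1. Let $M_u$ be the number of distinct sets $O_\delta(y)$ as $y$ ranges over $Y_u$. The algorithm does not need to know this number.

**Theorem 2.1.** Let $\mathcal K$ be any closed convex cone and $\mathcal P$ any convex ambiguity set. Suppose Assumption 1(a) holds, and also 1(b) if $\epsilon=0$. Then Algorithm 1 returns $y^*\in\mathcal Y$ with $F(y^*)\le F^*+\epsilon$ after at most

$$
\sum_{u\in\mathcal U}\Big[M_u+(M_uSK)^{d+1}\Big] \tag{9}
$$

iterations. Moreover:

(i) If $\epsilon>0$, the second stage is accessed only through evaluations, and each iteration makes at most $3+6d\ln\big(5S(1+V/\epsilon)\big)$ of them.

(ii) If $\epsilon=0$, Steps 3 and 4 solve at most two continuous convex programs per iteration besides the evaluations. The whole run makes at most $\sum_uM_u$ evaluations.

*Proof.* We first bound the work in one iteration when $\epsilon>0$.

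In Resolve, the successive functions $H$ whose centroids are evaluated satisfy the hypotheses of Lemma 2.2 with $A=V+\epsilon$. This follows from Proposition 2.2(a) and the two stopping tests.

In Certify, the same holds for the successive functions $\hat F_\tau-U+\delta$. They are nondecreasing, and they are at most $V+\delta$ by (4). Their minima are less than $-3\epsilon/8\le-\beta$ while the loop continues. By (6), they become nonnegative at each evaluated point.

Each procedure therefore evaluates at most $1+3d\ln(5S(1+V/\epsilon))$ centroids. Adding the evaluation of $\bar y$ proves (i).

Now fix a slice $Y_u$ and count its New outcomes. Suppose the $i$-th occurs at $y^i$. Then $\tau^i\in O_\delta(y^i)$. At that moment $H(y^i)<0$, and $J$ contains a triple for each $i'<i$. Proposition 2.2(c) gives $\tau^{i'}\notin O_\delta(y^i)$ for every $i'<i$. Thus the sets $O_\delta(y^1),O_\delta(y^2),\dots$ are distinct, and there are at most $M_u$ New outcomes. It follows that at most $M_uSK$ triples are ever defined for this slice. Statement (ii) also follows, since for $\epsilon=0$ only a New outcome makes an evaluation.

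Next count the Closed outcomes. At the end of such an iteration, the convex sets $D_j$, $j\in J$, have empty intersection in an affine space of dimension at most $d$. By Helly's theorem (A2), there is a nonempty $J'\subseteq J$ with
$$|J'|\le d+1,\qquad\bigcap_{j\in J'}D_j=\emptyset.$$
Charge the iteration to $J'$. This intersection contained $\bar y$ at the start of the iteration, and it stays empty afterwards because the sets only shrink. Hence no $J'$ is charged twice. There are at most $(M_uSK)^{d+1}$ choices of $J'$, which proves (9).

At termination, $F(y^*)\le U\le L+\epsilon\le F^*+\epsilon$. ∎

Call $\mathcal K$ *definable* if it is definable in an o-minimal expansion of the real field. Products of linear, second-order, semidefinite, exponential and power cones are definable, because the real exponential field is o-minimal [25].

**Corollary 2.1.** If $\mathcal K$ is definable, then $M_u\le C(SK^2)^d$, where $C$ depends only on $\mathcal K$, $l_2$ and $d$. Under the hypotheses of Theorem 2.1, Algorithm 1 therefore stops after
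$$O\big(|\mathcal U|\,S^{(d+1)^2}K^{(d+1)(2d+1)}\big)$$
iterations. The implied constant is independent of $\epsilon$, $n$, $l_1$, $Y$, $\mathcal P$ and the numerical data.

*Proof.* Fix $u$ and write $y=(u,w)$. The set $O_\delta(y)$ is determined by the truth values of the at most $SK^2$ statements
$$f_{\omega z}(y)\le f_{\omega z'}(y)+\delta.$$
Each says that some feasible continuous part for $z$ costs at most $\delta$ more than every feasible continuous part for $z'$. All are instances of one first-order formula in $w$. Its parameters are the coefficients and bounds of the continuous variables, together with the constant terms contributed by $u,z,z',r^\omega$ and $\delta$. The formula depends only on $\mathcal K$, $l_2$ and $d$. Apply (A4). ∎

**Remark 2.1.** If $d=0$ and $\epsilon=0$, the first visit to a slice evaluates its only point, and (6) prevents a second visit. The algorithm is then exact within $|\mathcal Y|$ iterations, which recovers the finite convergence guarantee of [1].

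**Remark 2.2.** The packing bound of [10] is retained. Suppose $\epsilon>0$ and $c^\top y+\ell(y)$ is $\Lambda$-Lipschitz for every generated cut $\ell$. By (6), the master solutions of different iterations are more than $7\epsilon/(8\Lambda)$ apart. So there are also at most $|\mathcal U|(1+3\Lambda\operatorname{diam}(Y)/\epsilon)^d$ iterations.

**Remark 2.3.** Solving (3) does not require enumerating patterns. If there are $t$ cuts, the hyperplanes on which two cuts agree divide a slice into $O(t^{2d})$ cells. On each cell, every function $\min_zm_{\omega z}$ is affine. Thus (3) reduces to $O(t^{2d})$ convex programs in $d$ variables per slice.

## 3 Generalizations of the Decomposition Method

### 3.1 Programs without complete recourse

We now drop Assumption 1. A first-stage point is feasible if all its scenario problems are feasible, and $F^*$ is the minimum over such points. As in [10], we use a penalty. It need not be exact, because its size enters Theorem 2.1(i) only through a logarithm.

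Let $0<\epsilon\le V$ and $\eta>0$. Let $R$ bound $\|W^\omega x+T^\omega y-r^\omega\|_2$ on $B^\omega\times Y$ for all $\omega$. Put
$$\kappa=\frac{\epsilon}{3V},\qquad\lambda=\frac{6SV^2}{\epsilon\eta}.$$
The *penalized problem* has ambiguity set $\mathcal P'=(1-\kappa)\mathcal P+(\kappa/S)\mathbf 1$. Its second stage has additional continuous variables $s,t$, cost $q^{\omega\top}x+\lambda t$, and constraints
$$W^\omega x+T^\omega y-r^\omega+s\in\mathcal K,\qquad\|s\|_2\le t\le R.$$
It has the form (1), with cost range $V+\lambda R$, and its cone is definable if $\mathcal K$ is. Since $0\in\mathcal K$, it satisfies Assumption 1(a) on all of $Y$.

**Theorem 3.1.** Run Algorithm 1 on the penalized problem with tolerance $\epsilon/3$. The bounds of Section 2 apply to this run. If the original problem is feasible, the returned $y\in\mathcal Y$ and mixed-integer $x^\omega\in B^\omega$ satisfy
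$$c^\top y+\rho\big((q^{\omega\top}x^\omega)_\omega\big)\le F^*+\epsilon,\qquad\max_\omega\operatorname{dist}(W^\omega x^\omega+T^\omega y-r^\omega,\mathcal K)\le\eta.$$
In particular, a violation larger than $\eta$ proves infeasibility.

*Proof.* Let $\rho'$ be the support function of $\mathcal P'$. On $[q_{\min},q_{\max}]^S$ we have $|\rho'-\rho|\le\kappa V=\epsilon/3$. The penalized optimum is therefore at most $F^*+\epsilon/3$, and the returned solution has penalized cost at most $F^*+2\epsilon/3$.

Let $v_\omega=q^{\omega\top}x^\omega$. Every member of $\mathcal P'$ has all entries at least $\kappa/S$, so
$$c^\top y+\rho(v)+\frac{\lambda\kappa}{S}\max_\omega t^\omega\le F^*+\epsilon.$$
This proves the cost bound. Since $c^\top y+\rho(v)\ge F^*-V$, it also gives $\max_\omega t^\omega\le2VS/(\lambda\kappa)=\eta$. ∎

### 3.2 First-stage integer variables with large ranges

For fixed $n$, all slices can be treated together. We use the centerpoints of Basu and Oertel [26] and mixed-integer certificates in the spirit of [27]. Put $h=2^n(d+1)$.

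Assume that $\epsilon>0$ and that Assumption 1(a) holds on all of $Y$. Assume also that $V$ has been enlarged so that every generated cut is at least $q_{\max}-V$ on $Y$.

The penalized problem meets these conditions with range $V+2\lambda R$. Indeed, its node relaxation minimizes $q^{\omega\top}x+\lambda\operatorname{dist}(W^\omega x+T^\omega y-r^\omega,\mathcal K)$ over $B_v$. By (A1), this value is the maximum of (5) over $\gamma_v\in\mathcal K^*$ with $\|\gamma_v\|_2\le\lambda$. The resulting cuts are at least $q_{\min}-\lambda R$ on $Y$.

Modify Algorithm 1 in three ways.

1. Keep one list for all slices, and replace $Y_u$ by $Y$ in (8) and in Resolve. Evaluations outside $\mathcal Y$ do not update $U$.
2. A certificate now consists of at most $h$ pairs $(p,a)$, such that every $y\in\mathcal Y$ satisfies the inequality in (7) for some pair. Each pair has its own triples. When forming $J$, use from each certificate a pair that satisfies the inequality at $\bar y$.
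3. Use the version of Certify given in the proof below.

**Theorem 3.2.** Let $M$ be the number of distinct sets $O_\delta(y)$ for $y\in Y$. The modified algorithm returns an $\epsilon$-optimal solution after at most $M+(hMSK)^{n+d+1}$ iterations. Each iteration makes
$$O\Big(h\big[1+\ln|\mathcal U|+(n+d)\ln(5S(1+V/\epsilon))\big]\Big)$$
evaluations. If $\mathcal K$ is definable, then $M=O((SK^2)^{n+d})$, with a constant depending only on $\mathcal K$, $l_2$ and $n+d$.

*Proof.* We first describe Certify. Let $\nu$ be the sum of the uniform probability measures on the slices, and let
$$G=\{y\in Y:\hat F_\tau(y)\le U-\epsilon/4\}.$$
The procedure loops while $\min_{\mathcal Y}\hat F_\tau\le U-\epsilon/2$. In that case $G$ contains a slice shrunk about a minimizer by the factor $(2+4V/\epsilon)^{-1}$. Hence $\nu(G)\ge(2+4V/\epsilon)^{-d}$.

Consider the compact convex subsets of $G$ whose measure exceeds $(1-1/h)\nu(G)$. Any $h$ of them meet in a set of positive measure, and so share a point of $\mathcal Y$. By (A2), all of them share a point $y\in\mathcal Y$. Evaluate this point. By (6), the new set $G$ omits $y$, so its measure is at most $1-1/h$ times the old one. The loop thus makes at most
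$$1+h\big[\ln|\mathcal U|+d\ln(2+4V/\epsilon)\big]$$
evaluations.

When the loop ends, consider the compact convex sets
$$\Big\{y\in Y:c^\top y+\sum_\omega p_\omega a_\omega(y)\le U-\epsilon/2\Big\},$$
where $p\in\mathcal P$ and each $a_\omega$ is a piece of $m_{\omega\tau_\omega}$. They have no common point in $\mathcal Y$. By (A2), some $h$ or fewer of them have none, and their pairs form the certificate.

Proposition 2.2(a) holds on $Y$ by the assumed lower bound on cuts. Parts (b) and (c) are unchanged; note that (c) uses only the first part of (6), which holds at any evaluated point of $Y$. The counting argument of Theorem 2.1 now applies in dimension $n+d$, with at most $hMSK$ triples. The bound on $M$ follows as in Corollary 2.1. ∎

## 4 Illustrative Examples and the Number of Cuts

In this section $n=0$. Call a family of models *$\epsilon$-exact* if the value of (3) is at least $F^*-\epsilon$. Any method that proves optimality from affine cuts for the functions $f_{\omega z}$ must build such a family.

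### 4.1 Two lower bounds

Both examples use a midpoint argument of the kind in [28].

**Lemma 4.1.** Suppose that $\mathcal P$ contains only the uniform distribution, and that one scenario has a single integer assignment and recourse function $\|y\|_2^2$. Suppose $F$ has $N$ global minimizers at pairwise distances at least $1$. If $\epsilon<1/(4S)$, then every $\epsilon$-exact family has at least $N$ cuts for that scenario.

*Proof.* At each minimizer $y$, some cut must be at least $\|y\|_2^2-S\epsilon$. Suppose one cut did this at two of them, $y$ and $y'$. At their midpoint it would exceed the recourse function by at least $\|y-y'\|_2^2/4-S\epsilon>0$, a contradiction. ∎

**Example 4.1 (second-order cones).** Let $Y=[0,k]^d$ and $c=0$. Take the quadratic scenario, and for each $i\le d$ and $j\le k$ take a scenario with recourse function
$$\min\{0,\ 2j-1-2y_i\}=\min\{x:\ x\ge-2kz,\ x\ge2j-1-2y_i-2k(1-z),\ z\in\{0,1\}\}.$$
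Wide enough bounds on $x$ ensure Assumption 1. There are $S=dk+1$ scenarios, and
$$S\,F(y)=\sum_{i=1}^d\ \min_{j\in\{0,\dots,k\}}(y_i-j)^2.$$
By Lemma 4.1, at least $(k+1)^d\ge(S/d)^d$ cuts are needed when $\epsilon<1/(4S)$.

**Example 4.2 (a cone that is not definable).** Let $\pi$ be the piecewise linear interpolant of $t^2$ at the integers, and put $\varphi(t)=8\pi(t/2)-\pi(t)$. On $I_i=[2i-1,2i+1]$, the function $\varphi$ has slope $4i-3$ followed by slope $4i+3$. Its chord over $I_i$ has slope $4i$ and lies above it by at most $3$.

For $z\in\{0,1\}$, let $\varphi_z$ equal $\varphi$ on the intervals with $i\equiv z\pmod2$, and equal the chord on the others. Its successive slopes are
$$\dots,\ 4i-3,\ 4i+3,\ 4i+4,\ 4i+5,\ \dots,$$
so it is convex. Also $\varphi=\min\{\varphi_0,\varphi_1\}$ and $|\varphi_0-\varphi_1|\le3$.

Let $Y=[0,2^k]$, $S=k+1$ and $c=-4^k/S$. Take the quadratic scenario, and for $j=0,\dots,k-1$ take the scenario
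$$8^j\varphi(y/2^j)=\min\{8^jx:\ x+3z\ge\varphi_0(y/2^j),\ x+3(1-z)\ge\varphi_1(y/2^j),\ z\in\{0,1\}\}.$$
All scenarios can be written with one fixed cone in $\mathbb R^9$. It is the product of the closed conic hulls of $\{1\}\times\operatorname{epi}g$ for $g=\varphi_0,\varphi_1,t^2$, with unused factors set to interior points. Bounds on $x$ of size $2^{O(S)}$ give Assumption 1 and $V=2^{O(S)}$.

The sum over $j$ telescopes, much like the dyadic expansion of $t^2$ in [29]. It equals $8^k\pi(y/2^k)-\pi(y)=4^ky-\pi(y)$. Hence
$$S\,F(y)=y^2-\pi(y),$$
which is minimized at all $2^k$ half-integers in $Y$.

For $\epsilon=1/(8S)$, Lemma 4.1 shows that $2^{S-1}$ cuts are needed, although $d=1$, $K=2$ and $\ln(V/\epsilon)=O(S)$. An evaluation adds only one cut to the quadratic scenario. So definability cannot be dropped from Corollary 2.1.

### 4.2 An upper bound with exponent linear in $d$

The exponent in Example 4.1 has the right order. A fixed point argument shows that it suffices to combine certificates whose patterns are optimal at a common point.

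**Theorem 4.1.** Let $n=0$, let Assumption 1 hold, and let $\mathcal K$ be definable. Then there is a $0$-exact family with $O(S^{2d+1}K^{3d+1})$ cuts in total. The constant depends only on $\mathcal K$, $l_2$ and $d$.

*Proof.* First add a constant $\theta_{\omega z}\in[0,1]$ to each $f_{\omega z}$, and denote the perturbed functions and optimum by $f^\theta_{\omega z}$ and $F^*_\theta$. For almost every $\theta$,
$$\sum_\omega\big(|\arg\min_zf^\theta_{\omega z}(y)|-1\big)\le d\qquad\forall y\in Y.$$
Indeed, a violation makes $d+1$ linearly independent differences $\theta_{\omega z}-\theta_{\omega z'}$ equal to the corresponding differences $f_{\omega z'}(y)-f_{\omega z}(y)$. The latter are Lipschitz on $Y\subseteq\mathbb R^d$, so their joint image in $\mathbb R^{d+1}$ has measure zero. There are only finitely many choices of these differences.

Fix such a $\theta$, and let $O(y)$ be the set of patterns optimal at $y$ in the perturbed problem. Then $|O(y)|\le2^d$. By the proof of Corollary 2.1, there are at most $C(SK^2)^d$ distinct sets $O(y)$.

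For each pattern $\tau$ that is optimal somewhere, Lemma 2.1 gives $p^\tau\in\mathcal P$ and affine $a^\tau_\omega\le f^\theta_{\omega\tau_\omega}$ with
$$c^\top y+\sum_\omega p^\tau_\omega a^\tau_\omega(y)\ge F^*_\theta\qquad\forall y\in Y.$$
For $j=(\tau,\omega,z)$, let $E_j=\{y\in Y:f^\theta_{\omega z}(y)<a^\tau_\omega(y)\}$. This convex set contains no point at which $\tau$ is optimal.

Consider every set of at most $d+1$ triples whose patterns lie in one $O(y)$ and whose sets $E_j$ have empty intersection. As in Resolve, Lemma 2.1 gives one cut per triple, after which the sets $\{y\in Y:m_{\omega z}(y)<a^\tau_\omega(y)\}$ also have empty intersection. Add all these cuts to the initial models. Their number is at most
$$(d+1)\,C(SK^2)^d\,(2^dSK)^{d+1}.$$

Suppose that $\hat F_\sigma(\bar y)<F^*_\theta$ for some $\sigma$ and $\bar y$. Then each $\tau$ has a triple $j(\tau)=(\tau,\omega,\sigma_\omega)$ with $m_{\omega\sigma_\omega}(\bar y)<a^\tau_\omega(\bar y)$. Define
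$$\Phi(y)=\bigcap_{\tau\in O(y)}E_{j(\tau)}.$$
If $\Phi(y)$ were empty, Helly's theorem would give one of the sets of triples just treated, and $\bar y$ would contradict the property of its cuts. So $\Phi(y)$ is nonempty and convex.

By continuity, $O(y')\subseteq O(y)$ for all $y'$ near $y$, and hence $\Phi(y')\supseteq\Phi(y)$. Therefore (A5) gives a point $y\in\Phi(y)$. This is impossible, since $y\notin E_{j(\tau)}$ for $\tau\in O(y)$. The models are thus $0$-exact for the perturbed problem.

Subtracting $\theta_{\omega z}$ from the added cuts gives a $\|\theta\|_\infty$-exact family for the original problem. These cuts lie in the compact sets of minorants of $f_{\omega z}$ from the proof of Lemma 2.1, which do not depend on $\theta$. Let $\theta\to0$ along a sequence on which the number of cuts for each $(\omega,z)$ is constant and the cuts converge. The limit family is $0$-exact. ∎

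## 5 Concluding Remarks

Exact finite convergence does not require a binary first stage. For definable cones and fixed dimensions, the number of iterations is polynomial in the number of scenarios and independent of the accuracy. When the scenarios are solved separately, the accuracy costs only a logarithmic factor.

The bounds count iterations and subproblem solves, with master problems and centers computed exactly. They are not bit-complexity bounds, and we report no computational experiments. The number $K$ can be exponential in $l_1$, and the constant $C$ can be large. For a purely binary first stage, the worst-case count remains that of [1].

Section 4 determines the worst-case number of cuts up to a constant factor in the exponent, but the proof of Theorem 4.1 uses all the optimal patterns and their adjacencies. It remains open whether an algorithm using only evaluations can lower the exponent $(d+1)^2$ of Corollary 2.1 to $O(d)$.

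## Appendix: Classical Results Used in the Proofs

**(A1) Minimax [30].** Let $X$ and $\Gamma$ be nonempty convex sets, with $X$ compact. If $\phi$ is continuous, convex in $x$ and concave in $\gamma$, then $\inf_X\sup_\Gamma\phi=\sup_\Gamma\min_X\phi$. If $\Gamma$ is compact, the supremum on the right is attained.

**(A2) Helly's theorem and its mixed-integer form [31].** If a finite family of convex sets in $\mathbb R^{n+d}$ has no common point in $\mathbb Z^n\times\mathbb R^d$, then some subfamily of at most $2^n(d+1)$ sets has none. The case $n=0$ is Helly's theorem. By compactness, the statement also holds for arbitrary families of compact convex sets.

**(A3) Grünbaum's inequality [32].** A closed halfspace whose boundary passes through the centroid of a convex body contains at most the fraction $1-1/e$ of its volume.

**(A4) Definable arrangements [33, Theorem 6.1]; see also [34].** Let $E\subseteq\mathbb R^d\times\mathbb R^k$ be definable in an o-minimal expansion of the real field. There is a constant $C$ such that, for all $t\ge1$ and $\xi_1,\dots,\xi_t\in\mathbb R^k$, the set $\{i:(w,\xi_i)\in E\}$ takes at most $Ct^d$ values as $w$ ranges over $\mathbb R^d$.

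**(A5) Fan–Browder theorem [35].** Let $Y$ be nonempty, compact and convex, and let $\Phi(y)\subseteq Y$ be nonempty and convex for every $y\in Y$. If $\{y:y'\in\Phi(y)\}$ is open in $Y$ for every $y'$, then $y\in\Phi(y)$ for some $y$.
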